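# BAYESIAN RECOGNITION OF HIDDEN MARKOV SEQUENCES OF ANY LENGTH: LEARNING RATES WITHOUT FILTER STABILITY

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, supervised learning, Bayesian classification, smoothing, rates of convergence.

**Abstract:** State, Cocianu, Vlamos and Stefanescu (2007) showed that the Bayes risk of classifying one isolated output can be approached by learning from a labelled Markov sequence. Their chain has finitely many states, one recurrent class and denumerably many outputs. Under the same hypotheses, we construct a procedure that approaches the Bayes risk of classifying an output in the context of a whole stationary test sequence. The convergence has an explicit rate and is uniform in the length of that sequence. For finite output alphabets, $n$ examples give an excess risk $O(n^{-1/2})$ for all lengths simultaneously, and $o(n^{-1/2})$ in the limit of long sequences. No procedure achieves a prescribed rate faster than $n^{-1/2}$ for all such models. The constants depend on the model, but neither positive transition probabilities nor a stable filter are required. For finite alphabets we also show that the usual forward-backward procedure has the uniform rate $O(n^{-1/2})$ outside an algebraic set of models, and that on this set its uniform excess risk need not tend to zero.

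## 1 PRELIMINARIES

A Hidden Markov Model (HMM) is useful in pattern recognition because neighbouring outputs carry information about the state to be recognized. The model is estimated once and then applied to sequences of arbitrary length. The same estimation error therefore enters the computation many times, and the question is whether it accumulates.

Let $Q$ be a set of $m$ states and let $(\aleph,\mathcal C,\sigma)$ be a $\sigma$-finite measure space with $\mathcal C$ countably generated. Let $L:Q\times Q\to[0,\bar L]$, where $L(q,\bar q)$ is the cost of declaring $\bar q$ when the state is $q$.

The learning sequence is $S_n=((\Lambda_j,X_j),\,1\le j\le n)$. Its states form a Markov chain with an arbitrary initial law and a unique recurrent class $Q'$. Given the states, the outputs are independent, and $X_j$ has density $f_q$ when $\Lambda_j=q$. We write $P$ for the transition matrix on $Q'$ and $\tau$ for its stationary law.

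The test sequence is an independent stationary copy of this process, indexed by $\mathbb Z$ and denoted by the same letters. A procedure has to recognize $\Lambda_0$ from $S_n$ and the test outputs $X_{-a},\dots,X_b$. Varying $a,b\ge0$ covers every position in a test sequence of any length. Put

$$p_{a,b}(q)=\Pr(\Lambda_0=q\mid X_{-a},\dots,X_b),\qquad \Phi_{a,b}=E\min_{\bar q\in Q}\sum_qL(q,\bar q)\,p_{a,b}(q).$$

Let $D_n(a,b)\ge 0$ be the expected cost of the procedure minus the Bayes risk $\Phi_{a,b}$. The *uniform* and the *long-run* excess risks are

$$D_n=\sup_{a,b}D_n(a,b),\qquad \bar D_n=\limsup_{a,b\to\infty}D_n(a,b).$$

Theorem 4 of State et al. (2007) gives, for denumerable $\aleph$, convergence of the expected risk to $\Phi(\tau,f)=\Phi_{0,0}$, without a rate. This limit can be far from optimal. For two alternating states with close but distinct output laws and the zero-one cost, $\Phi_{0,0}$ is close to $1/2$, whereas $\Phi_{a,b}\to0$. Isolated outputs are also the subject of Holst and Irle (2001) and Ryabko (2006). Christensen, Irle and Willert (2016) study the gain from finitely many past outputs, and Lember (2011) approximates smoothing probabilities under a cluster condition.

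The closest results on learned smoothers are those of De Castro, Gassiat and Le Corff (2017) and Gassiat, Kaddouri and Naulet (2023). They address the harder problem of learning without labels, but they control the propagation of errors by assuming that all transition probabilities are positive. Chigansky and van Handel (2007) obtain robustness in continuous time under a similar mixing condition. Such conditions make the filter stable, that is, forgetful of its initial law. Under our hypotheses stability can fail (Kaijser, 1975; Chigansky and van Handel, 2010). We replace it by a constraint on the *estimate*, expressed through the dimensions of two linear spaces.

By a *model* $\theta=(\tau,P,f)$ we mean a stochastic matrix $P$ on a subset of $Q$, a strictly positive probability row vector $\tau=\tau P$, and output densities $f_q$. The reversed model $\theta^*$ has the same $\tau,f$ and the matrix $P^*(q,q')=\tau(q')P(q',q)/\tau(q)$. For a word $w=(x_1,\dots,x_j)$ put

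$$M(x)=P\,\mathrm{diag}(f_q(x)),\quad M(w)=M(x_1)\cdots M(x_j),\quad \alpha(w)=\tau M(w),\quad\beta(w)=M(w)\mathbf 1 .$$

With $w=(X_{-a},\dots,X_0)$ and $v=(X_1,\dots,X_b)$, the forward-backward formula reads

$$(1)\qquad p_{a,b}(q)=\frac{\alpha(w)_q\,\beta(v)_q}{\alpha(w)\beta(v)} .$$

We set $p_{a,b}=\tau$ if the denominator vanishes. Integrals over words are taken with respect to powers of $\sigma$.

Let $V(\theta)$ be the linear span of the vectors $\int_A\alpha(u)\,du$, for measurable $A\subset\aleph^i$, $i\ge1$. Such spaces are classical in the identifiability theory of HMMs (Ito, Amari and Kobayashi, 1992). The *rank* of $\theta$ is

$$r(\theta)=\dim V(\theta)+\dim V(\theta^*).$$

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. For models on the same set of states, define

$$d(\theta,\tilde\theta)=\max_q\max\{h(\tau,\tilde\tau),\ h(P(q,\cdot),\tilde P(q,\cdot)),\ h(f_q,\tilde f_q)\},$$

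and put $d=2$ otherwise. The models then form a separable metric space.

The learning scheme uses a tolerance $\gamma\in(0,1]$, which may depend on $S_n$. It has three steps.

1. *Estimation.* Keep the states that can be reached from $\Lambda_n$ along observed transitions, including $\Lambda_n$ itself. On this set, let $\hat P$ be the matrix of relative transition frequencies, with $\hat P=1$ if there is only one state. This matrix is irreducible, and $\hat\tau$ denotes its stationary law. Estimate each $f_q$ from the outputs labelled $q$. The result is a model $\hat\theta$.

2. *Rank correction.* Let $d_k$ be the distance from $\hat\theta$ to the set of models of rank at most $k$. Take the least $k$ with $d_k<\gamma$, and choose $\tilde\theta$ in that set with $d(\hat\theta,\tilde\theta)\le d_k+\gamma^8$. For measurability, take the first such element of a fixed countable dense subset.

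3. *Decision.* Let $\ell=1+\lfloor\log^2\gamma\rfloor$. Compute by (1), in the model $\tilde\theta$, the vector $\tilde p^{\,\ell}_{a,b}=\tilde p_{\min(a,\ell),\min(b,\ell)}$. Declare a state $\bar q$ that minimizes $\sum_qL(q,\bar q)\tilde p^{\,\ell}_{a,b}(q)$.

Throughout, $|\cdot|$ is the sum of the absolute values of the entries of a vector or matrix. Constants $C<\infty$, $c>0$ and $\rho\in(0,1)$ depend only on the true HMM and on $L$, and may change from line to line. In particular, powers of $j$ in front of $\rho^j$ are absorbed by increasing $\rho$.

We shall use two elementary estimates. Let $\delta=d(\theta,\tilde\theta)\le1$, and let $\mu_N,\tilde\mu_N$ be the laws of $N$ consecutive state-output pairs. Integrating one variable at a time gives $\int\sqrt{\mu_N\tilde\mu_N}\ge(1-\delta^2/2)^{2N}$. Hence

$$(2)\qquad h^2(\mu_N,\tilde\mu_N)\le2N\delta^2,\qquad \|\mu_N-\tilde\mu_N\|_1\le2\sqrt{2N}\,\delta .$$

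The same bounds hold for marginals, and conditionally on the preceding state.

Next, let $z,\tilde z$ be the densities of $(X_{-a},\dots,X_b)$ and let $p,\tilde p$ be the posterior vectors. We have

$$\sqrt z\,(\sqrt p-\sqrt{\tilde p})=(\sqrt{zp}-\sqrt{\tilde z\tilde p})+\sqrt{\tilde p}\,(\sqrt{\tilde z}-\sqrt z)$$

and $|p-\tilde p|\le2h(p,\tilde p)$. Therefore, with the expectation taken under $\theta$,

$$(3)\qquad E|p_{a,b}-\tilde p_{a,b}|^2\le32\,(a+b+1)\,\delta^2 .$$

The purpose of the rank correction is to remove the growth of this bound with the length of the context.

## 2 QUANTITATIVE ANALYSIS OF THE LEARNING SCHEME

For row vectors, let $\xi\wedge\eta=\xi^T\eta-\eta^T\xi$, so that $|\xi\wedge\eta|\le2|\xi||\eta|$. The effect of one additional past output $y$ is measured by

$$\omega(y,w)=\alpha(yw)\wedge\alpha(w).$$

Exterior products were used in filtering by Atar and Zeitouni (1997). The passage from martingale convergence to exponential decay through a submultiplicative integral of exterior powers is adapted from the work of Benoist, Fraas, Pautrat and Pellegrini (2019) on quantum trajectories. Here it is applied inside $V(\theta)$, and to the difference of two models.

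**Theorem 1.** For every model $\theta$ there is $\delta_0>0$ with the following properties. If $\delta=d(\theta,\tilde\theta)\le\delta_0$, then $\dim V(\tilde\theta)\ge\dim V(\theta)$. If, moreover, the two dimensions are equal, then, with $\varphi=\sum_q(f_q+\tilde f_q)$ and for every $j\ge1$,

$$(4)\qquad\int_{\aleph\times\aleph^j}\big(\varphi(y)\,|\tilde\omega(y,w)|\big)^{1/2}dy\,dw\le C\rho^j,$$

$$(5)\qquad\int_{\aleph\times\aleph^j}\big(\varphi(y)\,|\omega(y,w)-\tilde\omega(y,w)|\big)^{1/2}dy\,dw\le C\sqrt\delta\,\rho^j .$$

**Proof:** Choose a basis $\xi_k=\int_{A_k}\alpha(u)\,du$, $1\le k\le s$, of $V(\theta)$, with $A_k\subset\aleph^{i_k}$. We take $A_1=\aleph$, so that $\xi_1=\tau$. Let $B$ be the matrix with these rows, and define $\tilde B$ from the same sets in the model $\tilde\theta$. By (2), $|B-\tilde B|\le C\delta$. For small $\delta_0$ the rows of $\tilde B$ are thus independent, which proves the first assertion.

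Assume now that the dimensions are equal. The rows of $\tilde B$ then form a basis of $V(\tilde\theta)$.

For $\xi\in V(\theta)$ and measurable $A\subset\aleph$, the vector $\int_A\xi M(x)\,dx$ belongs to $V(\theta)$. Consequently $V(\theta)M(x)\subset V(\theta)$ for almost every $x$, that is,

$$BM(x)=G(x)B,\qquad\text{where }G(x)=BM(x)B^T(BB^T)^{-1}.$$

The same holds for $\tilde\theta$, and

$$(6)\qquad\int(|G|+|\tilde G|)\,dx\le C,\qquad\int|G-\tilde G|\,dx\le C\delta .$$

Let $G(w)$ be the product of these matrices along $w$. Let $H(w)$ be the operator $\Omega\mapsto G(w)^T\Omega G(w)$ on antisymmetric $s\times s$ matrices, and let $e_k$ denote the unit row vectors. Since $\alpha(w)=e_1G(w)B$, we have almost everywhere

$$(7)\qquad\omega(y,w)=B^T\big[H(w)\big(e_1G(y)\wedge e_1\big)\big]B,$$

and likewise for $\tilde\omega$. If $s=1$, both vanish, so let $s\ge2$. Using the operator norm, define

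$$\kappa_j=\int_{\aleph^j}\|H(w)\|^{1/2}dw,\qquad\kappa_0=1,$$

and define $\tilde\kappa_j$ in the same way. Both sequences are submultiplicative, and $\kappa_1,\tilde\kappa_1\le C$ by (6).

We claim that $\kappa_j\to0$. The matrices $e_k\wedge e_l$ span the antisymmetric matrices, and the map $\Omega\mapsto B^T\Omega B$ is injective. Hence

$$\|H(w)\|\le C\sum_{k,l}|\xi_kM(w)\wedge\xi_lM(w)| .$$

Since $0\le\xi_k\le\tau$ entrywise, we have $0\le\xi_kM(w)\le\alpha(w)$. Words with $\alpha(w)=0$ therefore contribute nothing. For the other words, write

$$\xi_kM(w)=c_k(w)\alpha(w)+\varepsilon_k(w),\qquad c_k(w)=|\xi_kM(w)|/|\alpha(w)|\in[0,1].$$

Using $\xi_kM(w)=\int_{A_k}\alpha(uw)\,du$ and the martingale convergence theorem, we get

$$\int_{\aleph^j}|\varepsilon_k|\,dw\le\iint\Big|\alpha(uw)-|\alpha(uw)|\frac{\alpha(w)}{|\alpha(w)|}\Big|\,du\,dw=E|p_{i_k+j-1,0}-p_{j-1,0}|\longrightarrow0 .$$

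Also,

$$|\xi_kM(w)\wedge\xi_lM(w)|=|\varepsilon_k\wedge\xi_lM(w)+c_k\,\alpha(w)\wedge\varepsilon_l|\le2|\alpha(w)|\,(|\varepsilon_k|+|\varepsilon_l|).$$

Because $\int|\alpha(w)|\,dw=1$, the claim follows from the Cauchy-Schwarz inequality.

Next, $\|H(x)-\tilde H(x)\|\le|G(x)-\tilde G(x)|\,(|G(x)|+|\tilde G(x)|)$, so (6) gives $\int\|H(x)-\tilde H(x)\|^{1/2}dx\le C\sqrt\delta$. Replacing the factors of $H(w)$ one at a time and using the subadditivity of the square root, we obtain

$$(8)\qquad\int_{\aleph^j}\|H(w)-\tilde H(w)\|^{1/2}dw\le C\sqrt\delta\,\sum_{i=1}^j\tilde\kappa_{i-1}\kappa_{j-i}.$$

Fix $j_0$ with $\kappa_{j_0}\le1/4$. By (8) and the crude bounds $\kappa_i,\tilde\kappa_i\le C^i$, we can decrease $\delta_0$ so that $\tilde\kappa_{j_0}\le1/2$. Submultiplicativity then gives $\kappa_j,\tilde\kappa_j\le C\rho^j$ for all $j$. Hence the right side of (8) is at most $C\sqrt\delta\rho^j$.

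Finally, (6) and the Cauchy-Schwarz inequality give

$$\int\big(\varphi\,(|G|+|\tilde G|)\big)^{1/2}dy\le C,\qquad\int\big(\varphi\,|G-\tilde G|\big)^{1/2}dy\le C\sqrt\delta .$$

Thus (7), written for $\tilde\theta$, implies (4). Replacing $B^T$, $H(w)$, $G(y)$ and $B$ in (7) by their perturbed versions, one at a time, gives (5). ∎

For a random vector $Z$ that depends on the test outputs, put $\|Z\|_{3/2}=(E|Z|^{3/2})^{2/3}$, with the expectation taken under $\theta$.

**Theorem 2.** For every model $\theta$ there is $\delta_1>0$ such that $\delta=d(\theta,\tilde\theta)\le\delta_1$ implies $r(\tilde\theta)\ge r(\theta)$. If, moreover, $r(\tilde\theta)=r(\theta)$, then for every $\ell\ge1$,

$$\sup_{a,b}\|p_{a,b}-\tilde p^{\,\ell}_{a,b}\|_{3/2}\le C\,(\delta+\ell^2\delta^{4/3}+\rho^\ell).$$

**Proof:** Since $\tau$ is strictly positive, $d(\theta^*,\tilde\theta^*)\le C\delta$ for small $\delta$. Theorem 1, applied to $\theta$ and to $\theta^*$, gives the first assertion. It also shows that equality of the ranks forces equality of both dimensions. So (4) and (5) are available in both directions of time.

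We first study one extension of the context to the left. Let $j\ge1$ and $0\le b\le j$, and put

$$\Delta=p_{j,b}-p_{j-1,b},\qquad\tilde\Delta=\tilde p_{j,b}-\tilde p_{j-1,b},\qquad Z=\Delta-\tilde\Delta .$$

Write $y=X_{-j}$, $w=(X_{1-j},\dots,X_0)$ and $v=(X_1,\dots,X_b)$, and abbreviate $\beta=\beta(v)$. The densities of $wv$ and $ywv$ are $z=\alpha(w)\beta$ and $z'=\alpha(yw)\beta$. By (1),

$$\Delta=\frac U{zz'},\qquad\text{where }U_q=\beta_q\,(\omega(y,w)\beta)_q .$$

From $\alpha(y)\le\varphi(y)\tau$ we get $z'\le\varphi(y)z$. Moreover, $|U|\le|\omega||\beta|^2$ and $\int|\beta|\,dv\le m$. Consequently,

$$E|\Delta|^{1/2}\le\int(\varphi|U|)^{1/2}dy\,dw\,dv\le m\int(\varphi|\omega|)^{1/2}dy\,dw .$$

The same computation applies under $\tilde\theta$, whose expectation we denote by $\tilde E$. By (4), which includes the case $\tilde\theta=\theta$,

$$(9)\qquad E|\Delta|^{1/2}\le C\rho^j,\qquad\tilde E|\tilde\Delta|^{1/2}\le C\rho^j .$$

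Let $F=\{1/2\le\tilde z'/z'\le2\}$. Outside $F$ we have $(\sqrt{z'}-\sqrt{\tilde z'})^2\ge cz'$. So (2) and (3) give

$$(10)\qquad\Pr(F^c)\le Cj\delta^2,\qquad E|Z|^2\le Cj\delta^2 .$$

On $F$, both $\tilde z'$ and $\tilde z$ are positive, and

$$Z=\frac{U-\tilde U}{zz'}+\tilde\Delta\Big(\frac{\tilde z\tilde z'}{zz'}-1\Big)=:Z_1+Z_2 .$$

For $Z_1$ we use

$$|U-\tilde U|\le|\omega-\tilde\omega|\,|\beta|^2+|\tilde\omega|\,|\beta-\tilde\beta|\,(|\beta|+|\tilde\beta|).$$

By (2), $\int|\beta-\tilde\beta|\,dv\le C\sqrt j\,\delta$. Hence (4), (5) and the Cauchy-Schwarz inequality in $v$ give

$$E|Z_1|^{1/2}\le\int(\varphi\,|U-\tilde U|)^{1/2}dy\,dw\,dv\le C\sqrt\delta\,\rho^j .$$

For $Z_2$, note that on $F$

$$\Big|\frac{\tilde z\tilde z'}{zz'}-1\Big|\le2\Big|\frac{\tilde z}z-1\Big|+\Big|\frac{\tilde z'}{z'}-1\Big| .$$

By (2), the right side has expectation at most $C\sqrt j\,\delta$. By (9) and $|\tilde\Delta|\le2$, we also have $E[|\tilde\Delta|;F]\le2\tilde E|\tilde\Delta|\le C\rho^j$. The Cauchy-Schwarz inequality now bounds $E[|Z_2|^{1/2};F]$ by $C\sqrt\delta\rho^j$. Therefore

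$$(11)\qquad E[|Z|^{1/2};F]\le C\sqrt\delta\,\rho^j .$$

Since $|Z|\le4$, Hölder's inequality gives

$$E|Z|^{3/2}\le\big(E[|Z|^{1/2};F]\big)^{1/3}\big(E|Z|^2\big)^{2/3}+8\Pr(F^c).$$

Together with (9), (10) and (11), this yields

$$(12)\qquad\|\Delta-\tilde\Delta\|_{3/2}\le C\delta\rho^j+C(j\delta^2)^{2/3},\qquad\|\Delta\|_{3/2}\le C\rho^j .$$

By time reversal, (9) and (12) also hold when the right context grows from $j-1$ to $j$ while the left context has length at most $j$.

Now pass from the context $(0,0)$ to an arbitrary $(a,b)$ in stages $j=1,2,\dots$. At stage $j$, extend the left context if $j\le a$, and then the right context if $j\le b$. Each of these extensions is of the kind just treated. The initial error $\|p_{0,0}-\tilde p_{0,0}\|_{3/2}$ is at most $C\delta$ by (3). Summing the first bound in (12) over $j\le\ell$, and the second over $j>\ell$, completes the proof. ∎

From now on $\theta$ is the true model on $Q'$, and $\hat d=d(\hat\theta,\theta)$.

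**Theorem 3.** The learning scheme satisfies

$$(13)\qquad D_n\le C\big(E\hat d+E\gamma^8+\Pr(\hat d\ge\gamma)\big).$$

In particular, suppose that for some $0<\lambda\le1/2$ and every $q\in Q'$, the density estimator satisfies $Eh^2(\hat f_q,f_q)=O(N^{-2\lambda})$ when applied to $N$ independent observations from $f_q$. Then the choice $\gamma=n^{-\lambda/2}$ gives $D_n=O(n^{-\lambda})$.

**Proof:** Consider the event $\Xi=\{\hat d<\gamma\le\delta_1/3\}$. On it, the integer $k$ of Step 2 is at most $r(\theta)$. Any model within $\gamma$ of $\hat\theta$ is within $\delta_1$ of $\theta$, so it has rank at least $r(\theta)$ by Theorem 2. Hence $k=r(\theta)$ and $d_k\le\hat d$. It follows that

$$\delta:=d(\theta,\tilde\theta)\le2\hat d+\gamma^8\le3\gamma\le\delta_1,\qquad r(\tilde\theta)=r(\theta).$$

The choice of $\ell$ ensures that $\ell^2\gamma^{1/3}\le C$ and $\rho^\ell\le C\gamma^8$. Thus, for each learning sequence in $\Xi$, Theorem 2 gives

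$$(14)\qquad\sup_{a,b}\|p_{a,b}-\tilde p^{\,\ell}_{a,b}\|_{3/2}\le C(\hat d+\gamma^8).$$

A decision that is optimal for a posterior vector $\tilde p$ has excess cost at most $\bar L|p-\tilde p|$ under $p$. Also, $\Pr(\Xi^c)\le\Pr(\hat d\ge\gamma)+CE\gamma^8$ by Markov's inequality. This proves (13).

It remains to estimate $\hat d$. Let $W_n$ be the event that each transition of positive probability inside $Q'$ is observed at least $cn$ times. From any state, such a transition occurs within the next $m$ steps with probability bounded below. Comparison with a binomial variable shows that $\Pr(W_n^c)$ is exponentially small if $c$ is small enough. On $W_n$, Step 1 keeps exactly the states of $Q'$.

For $q,q'\in Q'$, the martingale

$$\sum_{j<n}\mathbf 1\{\Lambda_j=q\}\big(\mathbf 1\{\Lambda_{j+1}=q'\}-P(q,q')\big)$$

has second moment at most $n$. Hence $E[|\hat P-P|^2;W_n]\le C/n$. On $W_n$ the matrix $\hat P$ vanishes wherever $P$ does, and

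$$\hat\tau-\tau=\hat\tau(\hat P-P)(I-P+\mathbf 1\tau)^{-1}.$$

The Hellinger errors of $\hat\tau$ and of the rows of $\hat P$ are therefore at most $C|\hat P-P|$. We conclude that

$$(15)\qquad E\hat d^{\,2}\le\frac Cn+\sum_{q\in Q'}E[h^2(\hat f_q,f_q);W_n].$$

Given the states, the outputs labelled $q$ are independent with density $f_q$, and on $W_n$ there are at least $cn$ of them. The hypothesis on the estimator thus gives $E\hat d^{\,2}=O(n^{-2\lambda})$. Then $\Pr(\hat d\ge\gamma)=O(n^{-\lambda})$, and (13) completes the proof. ∎

For example, for Lipschitz densities on $[0,1]^k$ that are bounded away from zero, histograms give $D_n=O(n^{-1/(k+2)})$. The length of the test sequence does not even cost a logarithmic factor.

We come to the main result. Suppose that $\aleph$ is denumerable and $\sigma$ is the counting measure. Let $\hat f_q$ consist of the relative frequencies of the outputs labelled $q$. Let $K_n$ be the number of distinct outputs in $S_n$, and take $\gamma=(K_n/n)^{1/8}$. The scheme then uses no knowledge of the model.

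**Theorem 4.** For every finite chain with a unique recurrent class, every initial law of the learning sequence and all output laws on a denumerable set,

$$D_n\le C\eta_n,\qquad\text{where }\ \eta_n^2=\sum_{q\in Q'}\sum_{x\in\aleph}\min\{f_q(x),1/n\}\longrightarrow0 .$$

If the laws $f_q$, $q\in Q'$, have finite supports, then

$$D_n=O(n^{-1/2})\qquad\text{and}\qquad\bar D_n=o(n^{-1/2}).$$

**Proof:** We have $1/n\le\eta_n^2\le m$, and $\eta_n\to0$ by dominated convergence. A relative frequency based on $N$ observations satisfies

$$E\Big(\sqrt{\hat f_q(x)}-\sqrt{f_q(x)}\Big)^2\le\min\{2f_q(x),1/N\},$$

because $(\sqrt s-\sqrt t)^2\le\min\{s+t,(s-t)^2/t\}$. Also, $EK_n$ is at most $n\eta_n^2$ plus the expected time spent outside $Q'$, which is bounded. With (15), these two facts give

$$(16)\qquad E\hat d^{\,2}\le C\eta_n^2,\qquad E\gamma^8\le C\eta_n^2 .$$

By (13), the first assertion reduces to $\Pr(\hat d\ge\gamma)\le C\eta_n$. Since $\gamma\ge n^{-1/8}$,

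$$(17)\qquad\Pr(\hat d\ge\gamma)\le Cn^{1/4}\eta_n^2 .$$

This suffices when $\eta_n\le n^{-1/4}$.

Suppose that $\eta_n>n^{-1/4}$, and let $q$ be a state that contributes most to $\eta_n^2$. Condition on a sequence of states in $W_n$, with $N\ge cn$ visits to $q$. The number of distinct outputs labelled $q$ has mean

$$\sum_x\big(1-(1-f_q(x))^N\big)\ge cn\eta_n^2 .$$

Its variance is at most its mean, since the events that different symbols appear are negatively correlated. By Chebyshev's inequality, $K_n\ge cn\eta_n^2$ outside an event of probability at most $C/(n\eta_n^2)+\Pr(W_n^c)\le Cn^{-1/2}$. When this inequality holds, $\gamma\ge c\eta_n^{1/4}$. Hence

$$\Pr(\hat d\ge\gamma)\le Cn^{-1/2}+C\eta_n^{3/2}\le C\eta_n,$$

and the first assertion is proved.

Now let the supports be finite. Then $\eta_n=O(n^{-1/2})$, which gives the bound on $D_n$. For $\bar D_n$ we use the principle that classification is easier than the estimation of posterior probabilities (Devroye, Györfi and Lugosi, 1996, Chapter 6).

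Let $p_\infty$ be the posterior law of $\Lambda_0$ given all test outputs, and put

$$T(\bar q)=\sum_qL(q,\bar q)p_\infty(q),\qquad Y_n=|p_\infty-\tilde p_{\ell,\ell}| .$$

Let $\Gamma>0$ be the least positive value of $T(\bar q)-\min T$, with $\Gamma=\infty$ if there is none. The excess of $T$ at the declared state is either zero or lies between $\Gamma$ and $\bar LY_n$.

For fixed $n$ the window $\ell$ is bounded, so the decision does not depend on $a,b$ once they are large. Moreover, $p_{a,b}\to p_\infty$ in $L^{3/2}$. By (16) and (17), $\Pr(\Xi^c)=O(n^{-3/4})$. Therefore

$$\bar D_n\le\bar L\,E[Y_n;\ \Xi,\ \Gamma\le\bar LY_n]+O(n^{-3/4}).$$

By (14) and (16), $E[(\sqrt n\,Y_n)^{3/2};\Xi]\le C$. Hölder's inequality gives

$$\sqrt n\,\bar D_n\le C\Pr(\Xi,\ \Gamma\le\bar LY_n)^{1/3}+O(n^{-1/4}).$$

The right side tends to zero, because $Y_n\to0$ in probability and $\Gamma>0$ does not depend on $n$. ∎

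The case $a=b=0$ recovers the limit $\Phi(\tau,f)$ of State et al. (2007) for the present scheme, now with a rate. The next theorem shows that the conclusion $o(n^{-1/2})$ cannot be sharpened to any fixed rate, even with constants that depend on the model.

**Theorem 5.** Consider four states, three output symbols and the zero-one cost. For every sequence of possibly randomized procedures and every positive sequence $t_n=o(n^{-1/2})$, there is a stationary irreducible HMM for which

$$\limsup_{n\to\infty}\bar D_n/t_n=\infty .$$

**Proof:** We combine Le Cam's two-point method with Baire's theorem. Start from a stationary chain on $\{0,I,2\}$. From $0$ it moves to $I$ or to $2$ with equal probabilities. From $I$ or $2$ it stays in place or returns to $0$ with equal probabilities. State $0$ emits the symbol $*$. The symbols $\mathsf A,\mathsf B$ are emitted with probabilities $(1/2,1/2)$ by $I$ and $(1/4,3/4)$ by $2$.

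At each visit to $I$, an independent coin names the state $1$ with probability $s$ and $3$ with probability $1-s$, where $s\in J=(0.6,0.9)$. This defines a four-state HMM whose output law does not depend on $s$. We write $D_n^s(a,b)$ and $\bar D_n^s$ for the excess risks.

Couple the coins for two values $s,s'$. The joint laws of $S_n$, the test state $\Lambda_0$ and all test outputs then differ by at most $(n+1)|s-s'|$ in total variation. Hence $D_n^s(a,b)$ is Lipschitz in $s$, uniformly in $a,b$, and $\bar D_n^s$ is continuous in $s$.

For $i+j\ge1$, let $F_{ij}$ be the event that $(X_{-1},\dots,X_{i+j})$ is the word $*\,\mathsf A^i\mathsf B^j*$. Put $R=2^i(2/3)^j$. On $F_{ij}$, for all $a\ge1$ and $b\ge i+j$, the posterior probabilities of the states $1,2,3$ are

$$\frac{sR}{1+R},\qquad\frac1{1+R},\qquad\frac{(1-s)R}{1+R}.$$

Since $\log2/\log(3/2)$ is irrational, the numbers $1/R$ that lie in $J$ are dense in $J$. Fix one of them, say $s_0$. For large $n$, put $u=1/(10\sqrt n)$ and $s_\pm=s_0\pm u\in J$.

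On $F_{ij}$, every decision other than $1$ has excess cost at least $u/2$ under $s_+$. The decision $1$ has excess cost at least $u/2$ under $s_-$. The learning sequence involves at most $n$ coins, so the Kullback-Leibler divergence between its two laws is at most $n(2u)^2/0.09<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since the test outputs have the same law in both cases,

$$D_n^{s_+}(a,b)+D_n^{s_-}(a,b)\ge\frac u4\Pr(F_{ij}).$$

The same lower bound holds for $\bar D_n^{s_+}+\bar D_n^{s_-}$.

As $t_n=o(n^{-1/2})$ and $s_\pm\to s_0$, each of the open sets

$$O_N=\{s\in J:\ \bar D_n^s>Nt_n\text{ for some }n\ge N\}$$

is dense in $J$. By Baire's theorem these sets have a common point, which gives the required model. ∎

## 3 FORWARD-BACKWARD IMPLEMENTATION

In applications one usually inserts the relative frequencies $\hat\theta$ directly into (1) and uses the entire test sequence. We call this the *plain procedure*. It has neither a rank correction nor a window. The following two theorems show that this simplification is legitimate for almost all models with finitely many outputs, but not for all of them.

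**Theorem 6.** Let $\aleph$ be finite. Fix $Q'$ and the positions of the zero entries of $P$ and $f$, with $P$ irreducible. There is a polynomial, not identically zero on the resulting set of parameters, such that the plain procedure has $D_n=O(n^{-1/2})$ at every parameter where the polynomial does not vanish.

**Proof:** The parameter set is convex and relatively open. On it, $\tau$ and the vectors $\alpha(u)$ are rational functions of $(P,f)$. Choose a parameter at which $\dim V(\theta)$ is largest, and a minor of that order, formed from vectors $\alpha(u)$, that is nonzero there. Do the same for $V(\theta^*)$. The required polynomial is the product of the numerators of these two minors. Wherever it does not vanish, $r(\theta)$ is maximal among the models with the given zeros.

Fix such a $\theta$. By (16), $\hat d\le n^{-1/8}$ outside an event of probability $O(n^{-3/4})$. For large $n$, this inequality implies that $\hat\theta$ has almost surely the same states and zeros as $\theta$. Hence $r(\hat\theta)\le r(\theta)$. Theorem 2, with $\tilde\theta=\hat\theta$ and $\ell=\lceil\log^2n\rceil$, gives

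$$\sup_{a,b}E|p_{a,b}-\hat p^{\,\ell}_{a,b}|\le C(\hat d+1/n),$$

where the expectation is conditional on $S_n$.

It remains to remove the window. Each entry of $\tau,P,f$ is at most $1+C\hat d$ times its estimate. An increment $\hat\Delta$ at stage $j$ involves at most $2j+1$ outputs. A change of measure in (9) therefore gives

$$E|\hat\Delta|\le C(1+C\hat d)^{4j+2}\rho^j .$$

For large $n$, this decays geometrically in $j$ at a rate independent of $n$. Summing over $j>\ell$ gives $\sup_{a,b}E|\hat p_{a,b}-\hat p^{\,\ell}_{a,b}|\le C/n$. Since $E\hat d=O(n^{-1/2})$, the conclusion follows. ∎

**Theorem 7.** There are an irreducible aperiodic HMM with four states and two outputs, and a cost function, for which the plain procedure has $\liminf_{n\to\infty}\bar D_n\ge1/2$.

**Proof:** We use the classical example of an unstable filter (Kaijser, 1975; Chigansky and van Handel, 2010, Example 3.3). Let $(\zeta_j)$ be independent fair bits, and put

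$$\Lambda_j=(\zeta_{j-1},\zeta_j),\qquad X_j=\zeta_{j-1}+\zeta_j\pmod 2 .$$

The cost depends only on the second bit of the state. It is $1$ for declaring $1$ in place of $0$, it is $3$ for declaring $0$ in place of $1$, and it is zero otherwise. Since $\zeta_0$ is independent of the outputs, $\Phi_{a,b}=1/2$.

With probability tending to one, all eight possible transitions are observed and $\hat P(00,00)\ne\hat P(11,11)$. Indeed, $\sqrt n$ times the difference of these two frequencies has a nondegenerate normal limit (Billingsley, 1961). Fix such a learning sequence, and note that $\hat f=f$.

The test outputs are compatible with exactly two strings of bits, the true one and its complement. Let $Y$ be the logarithm of the ratio of their probabilities under $\hat\theta$. Apart from a term depending on the first two bits, $Y$ is a sum of terms $g(\zeta_{j-2}\zeta_{j-1}\zeta_j)$, where $g(000)=-g(111)\ne0$.

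Cut the string into blocks of five bits. Condition on all bits except the middle ones of the blocks of the form $00\,?\,11$. Each such block contributes $g(001)+g(011)\pm g(000)$, with independent fair signs. The number of these blocks tends to infinity in probability as $a,b\to\infty$. Hence $|Y|\to\infty$ in probability.

The procedure declares the bit $\zeta_0$ if $Y>\log3$, and the opposite bit if $Y<-\log3$. Flipping $\zeta_0$ alone preserves the law of the string and changes $Y$ by a bounded amount. It therefore reverses the declared bit outside an event of vanishing probability. So each bit is declared with limiting probability $1/2$.

The decision is a function of the outputs, and is thus independent of $\zeta_0$. The conditional risk consequently tends to $\frac12\cdot\frac12+\frac12\cdot\frac32=1$, an excess of $1/2$. For all other learning sequences the conditional excess is nonnegative, and Fatou's lemma completes the proof. ∎

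For this same model, the scheme of Section 1 has $D_n=O(n^{-1/2})$ by Theorem 4.

## 4 CONCLUSIONS

For a finite chain with denumerably many outputs, a unique recurrent class suffices to learn the Bayesian recognition of stationary test sequences, uniformly in their length. For finite alphabets the long-run excess risk is $o(n^{-1/2})$, and no fixed faster rate holds for all models. On general output spaces, a known Hellinger rate $n^{-\lambda}$, $\lambda\le1/2$, of the density estimators passes to the uniform excess risk without loss.

The constants depend on the model, and optimality has been proved only for finite alphabets. No efficient algorithm for the rank correction is claimed. For finite alphabets, Theorem 6 shows that the correction can be omitted outside an algebraic set of parameters.
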